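\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\triangleq}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bq}{\mathbf q}
\newcommand{\bk}{\mathbf k}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmax}{t_{\max}}
\newcommand{\CoT}{\mathsf{CoT}}
\newcommand{\TISP}{\mathsf{TISP}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\name}{\textsc{CacheTape}}

\title{\name: The Exact Computational Power of\\ Fixed Softmax Transformers}
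\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \name, a construction that turns the KV cache of a softmax transformer into a read-write memory of optimal capacity, and use it to determine what a fixed transformer can compute with chain of thought. The cache of a fixed model is known to be highly compressible. We find the exact rate of compression and show that it also measures the model's computational power. When the input is read on request, fixed transformers with head dimension $d$ and $p$ bits of precision decide exactly the same languages as one-pass Turing machines with $O(p^{d+1}/\log^d p)$ bits of workspace, up to polynomial changes in runtime. The same equality holds for ordinary length-$n$ prompts and ordinary Turing machines once $p\ge n^{1/(d+1)}\log n$, and this threshold is sharp up to a factor $(\log n)^{1/(d+1)}$. In particular, fixed log-precision transformers with polynomial chain of thought and input on request are equivalent to polylogarithmic-space streaming algorithms. Head dimension induces a strict hierarchy: no constant increase in depth, width, or number of heads makes up for one missing dimension.
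\end{abstract}

\section{Introduction}

A transformer \citep{vaswani} remembers its past through its KV cache, which gains one key and one value per head with every token. The cache is a principal cost of long-context inference. It is also the usual explanation for the strength of the architecture: a recurrent network has a state of fixed size, while a transformer that thinks for longer appears to acquire more memory.

Two lines of theory examine this memory. In the study of expressivity, fixed transformers with \emph{hard} attention are Turing complete \citep{perez} and, with a polynomially long chain of thought, decide exactly the class $\mathsf P$ \citep{merrill}. Softmax versions have been obtained by letting the model grow with the computation \citep{li,brosamle} or by accepting an exponential slowdown \citep{jiang}. In the study of efficient attention, \citet{wildcat} showed that a softmax head with fixed dimension and bounded inputs can be reproduced to super-polynomial accuracy from a weighted cache of $n^{o(1)}$ entries. Citing \citet{velickovic}, they pointed out that every fixed model satisfies these assumptions.

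The second line of work implies that a fixed softmax model has far less memory than its cache suggests, and it leaves two questions open. How much memory does such a model have? And how much of it can the model use? Lower bounds for a single head do not settle either question. They allow an adversary to choose the keys and an unrestricted decoder to inspect the outputs, whereas a transformer must produce its own keys from a finite vocabulary and decode them with its own fixed weights.

We answer both questions up to constant factors. Our tool is \name, a four-layer softmax transformer that uses its cache as the tape of a Turing machine. Writing $d$ for the head dimension and $p$ for the number of bits of precision, our contributions are as follows.
\begin{enumerate}
\item Every fixed transformer can be run in $O(p^{d+1}/\log^d p)$ bits of memory. Conversely, \name{} simulates every one-pass Turing machine with that much memory, with polynomial slowdown. This gives an equality of complexity classes for each $d$ and each precision from logarithmic upwards (Thm.~\ref{thm:main}).
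\item A prompt of $n$ bits, ingested with no intermediate reasoning, can be recovered from the cache at precision $n^{1/(d+1)}\log n$. Above this precision the equality holds for ordinary prompts. Slightly below it, no fixed transformer recognises palindromes, however long it thinks (Cor.~\ref{cor:threshold}).
\item Head dimension $d+1$ is strictly more powerful than head dimension $d$, whatever the depth, width, and number of heads of the smaller-dimensional model (Cors.~\ref{cor:log} and~\ref{cor:threshold}).
\item At inverse-polynomial accuracy, the optimal cache size for an entire fixed model is, in the worst case, $\Theta((\log n)^{d+1}/(\log\log n)^d)$ bits (Cor.~\ref{cor:cache}).
\end{enumerate}
The characterisation also covers attention whose scores are scaled by the logarithm of the context length. The upper bound on memory uses a standard Taylor expansion. The main work lies in the converse.

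\paragraph{Notation.}
We write $[d]\defeq\{1,\dots,d\}$ and use natural logarithms. Errors in vectors are measured in the maximum norm. For a multi-index $\mu$ we use the usual abbreviations $|\mu|$, $\mu!$, and $\bk^\mu$. The distance from $y\in\mathbb R$ to the nearest integer is $\|y\|$. Implicit constants may depend on $d$ and on the fixed model or machine under discussion.

\section{Attention as a Read-Write Memory}

A \emph{transformer of head dimension $d$} has a finite vocabulary and a fixed number of layers, each with a fixed number of causal heads. At position $t$, a head outputs
\begin{equation}\label{eq:attn}
\frac{\sum_{j\le t}\exp(\beta_t\inner{\bq_t}{\bk_j})\,\bv_j}{\sum_{j\le t}\exp(\beta_t\inner{\bq_t}{\bk_j})},
\qquad \bq_t,\bk_j\in\mathbb R^d,\qquad \beta_t\defeq1+\lambda\log t .
\end{equation}
Here $\lambda=0$ gives standard attention and $\lambda=1$ gives length-scaled attention. We fix one of these choices throughout. Values and hidden states may have any fixed dimension, and $d=0$ means uniform attention.

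All other operations are \emph{position-wise maps}. These produce the embedding, the queries, keys, and values, the next hidden state, and the output logits. A position-wise map may depend on $t$. On each bounded set we require it to be bounded and Lipschitz uniformly in $t$, and computable to $m$ bits in time $\mathrm{poly}(m+\log t)$ and space $O(m+\log t)$. This covers the usual ReLU, GELU, and gated networks with floating-point weights, normalisation with a positive stabiliser, and sinusoidal and rotary encodings.

Our construction needs much less. Call a transformer \emph{plain} if it uses only linear projections, residual connections, and ReLU networks, all with rational weights, together with the sinusoidal encoding $(\cos 2\pi\theta_rt,\ \sin2\pi\theta_rt)_{r\in[d]}$ with frequencies
\begin{equation}\label{eq:freq}
\theta_r\defeq2^{r/d}\quad\text{for } r<d,\qquad \theta_d\defeq2^{1/(2d)} .
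\end{equation}

\subsection{Computing at finite precision}

We measure precision by the numerical error that a computation tolerates. A run of a transformer is \emph{$\eps$-greedy} if each generated token has an exact logit within $\eps$ of the largest one. Greedy decoding from any implementation with logit error at most $\eps/2$ produces such a run. A run ends when it generates a token designated as accepting or rejecting.

An input $x\in\{0,1\}^n$ can be supplied in two ways. In \emph{prompt mode}, generation starts after a start token followed by $x$. In \emph{online mode}, the prompt is a start token followed by $0^n$, so it reveals only the length. Whenever the model then generates a designated request token, a token carrying the next bit of $x$ is appended to the transcript, as in a tool call.

A pair of integer functions $T(n),p(n)$ is \emph{admissible} if $T\ge\max(n,2)$, if $\log_2T\le p\le T$, and if both are computable from $n$ in space $O(\log T)$.

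\begin{definition}[Complexity classes]
A language belongs to $\CoT_d(T,p)$ if there are a transformer of head dimension $d$ and a constant $C$ such that, for every input of length $n$ in prompt mode, every $2^{-Cp(n)}$-greedy run gives the correct verdict by position $T(n)^C$. The class $\CoT_d^{\on}(T,p)$ is defined in the same way for online mode.

A language belongs to $\TISP(T,S)$ if a deterministic Turing machine decides it in time $T^{O(1)}$ and workspace $O(S)$. For $\TISP^{\on}(T,S)$, the machine is told $n$ and reads its input once from left to right.
\end{definition}

One transformer must serve all input lengths. The quantity that links the two kinds of class is
\begin{equation}\label{eq:S}
S_d(T,p)\defeq p\,\sigma^d\qquad\text{with}\qquad\sigma\defeq\frac{p}{\log(2+p/\beta_T)} .
\end{equation}
For standard attention, $S_d(T,p)=\Theta(p^{d+1}/\log^dp)$.

\subsection{Compressing the cache into moments}

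Truncating the exponential in \eqref{eq:attn} at degree $O(\sigma)$ gives $p$ correct bits. A head can therefore be summarised by $O(\sigma^d)$ running moments of $O(p)$ bits each. This expansion underlies the fast Gauss transform \citep{greengard} and the analyses of \citet{alman} and \citet{wildcat}, and the use of running sums is that of linear attention \citep{katharopoulos}. Our first lemma, proved in App.~\ref{app:compress}, carries it through a whole causal model and counts bits.

\begin{lemma}[Compression guarantee]\label{lem:compress}
For each transformer of head dimension $d$ there is a deterministic algorithm with the following property. Given $T\ge2$ and $p\ge\log_2T$, it reads up to $T$ tokens in one pass and, after each token, outputs the logits to within $2^{-p}$. It uses $O(S_d(T,p))$ bits of memory and $\mathrm{poly}(p)$ time per token. If $\lambda=0$, it can continue past position $T$ with the same accuracy, using $O((p+\log t)\sigma^d)$ bits at position $t$.
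\end{lemma}

To match this bound, a model must control essentially every bit of every moment. The rest of this section builds such a model.

\subsection{Scheduling actions with uniform attention}

Uniform attention computes token counts divided by $t$, which lets a transformer run a counter machine \citep{bhattamishra,jiang}. We use counters to run a small controller that places special tokens at positions known in advance. For constants $a$ and $\kappa$ to be chosen later, set
\begin{equation}\label{eq:scales}
N\defeq T^a,\quad U\defeq N^\kappa,\quad G\defeq4N^2U,\quad \tmax\defeq2N^2G,\quad \delta\defeq\frac{U}{4\tmax}=\frac1{32N^4}.
\end{equation}
A \emph{controller} is a deterministic one-tape Turing machine that is given $(n,T,p,N)$ and uses $O(\log N)$ bits. It works in rounds and is told the current round number $\tau$. In each round it runs for at most $U$ steps and then either gives a verdict or issues a \emph{command}. A command consists of an action, an offset $u\in\{0,\dots,U\}$, and integers $c_0,\dots,c_d\in[-U,U]$.

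Actions operate on real registers $X_0,\dots,X_d,Y$, which start at zero, and on two kinds of heads with scalar values. There are two \emph{stack heads}, in which every token has key and value zero unless it performs a write. For $d\ge1$ there are also \emph{prompt heads}, whose contents are given by \eqref{eq:prompt} below. At position $t$, define the \emph{dial} $\bz\in\mathbb R^d$ by
\begin{equation}\label{eq:dial}
z_r\defeq\varphi_r(t)+\frac{c_r+X_r}{t},\qquad \varphi_r(t)\defeq\cos2\pi\theta_rt .
\end{equation}
An action carried out at position $t$ has the following effect.
\begin{center}
\begin{tabular}{ll}
\toprule
Action & Effect\\
\midrule
$\mathsf{add}(W)$ & adds $c_0/t$ to the register $W$\\
$\mathsf{kick}(r)$, $r\in[d]$ & adds $\varphi_1(t)$ to $X_r$\\
$\mathsf{write}(i)$ & gives this token key $\bz$ and value $X_0/t$ in stack head $i$\\
$\mathsf{test}(i)$ & returns the sign of the output of stack head $i$ at query $\bz$\\
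$\mathsf{latch}(\nu)$ & adds the output of prompt head $\nu$ at query $\bz$ to $Y$\\
$\mathsf{test}(Y)$ & returns the sign of $Y/t$\\
$\mathsf{request}$ & returns the next input bit (online mode)\\
$\mathsf{idle}$ & does nothing\\
\bottomrule
\end{tabular}
\end{center}
The next lemma, proved in App.~\ref{app:schedule}, realises any controller as a transformer.

\begin{lemma}[Scheduling guarantee]\label{lem:schedule}
Fix $\kappa\in\mathbb N$, an admissible pair $(T,p)$, and a controller. For every sufficiently large integer $a$ there is a plain four-layer transformer of head dimension $d$ whose $\eps$-greedy runs behave as follows whenever $\eps<1/\tmax$. The controller is executed in consecutive rounds $\tau_0,\tau_0+1,\dots$, where $1\le\tau_0\le N^2/2$. In each round $\tau\le N^2$, a command is carried out at position exactly $\tau G+u$, and a verdict is given by position $\tmax$. A test of a quantity $y$ returns its sign if $|y|>\eps$ and returns one of $\pm1$ otherwise.
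\end{lemma}

\subsection{Dialling exact keys, values, and queries}

A full-capacity memory needs keys that are both widely spaced and accurate to $\Theta(p)$ bits. Neither counters nor positional encodings provide this alone. A counter divided by $t$ changes by $O(1/t)$ per token, so moving it by a constant multiplies the length of the transcript by a constant. Sinusoids move quickly, but waiting for them to hit a target to $p$ bits takes time exponential in $p$.

The dial \eqref{eq:dial} combines three scales. Waiting brings $\varphi_r(t)$ to within $\delta$ of the target. The counter $c_r$ reduces the error to $1/t$. The register $X_r$ supplies the remaining digits, which we synthesise by adding fractions with distinct small prime denominators.

The controller cannot store a $p$-bit target, but it can recompute any digit on demand. Call a quantity \emph{explicit} if it is determined by $O(1)$ integers held by the controller, and a fixed logspace algorithm, independent of $\kappa$, computes it to within $2^{-N}$ from these integers and the string $1^N$. The following result is proved in App.~\ref{app:dial}.

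\begin{lemma}[Dialling guarantee]\label{lem:dial}
Let $\kappa$ be large enough in terms of $d$ and the algorithms defining the explicit quantities below. Let $N$ be large enough, and let $m\ge2$ satisfy $m^3\le N$. Up to round $N^2$, a controller can perform each of the following operations in $O(m^3)$ rounds.
\begin{enumerate}
\item[(a)] Add an explicit $y\in[-\delta,\delta]$ to $Y$, with error at most $2^{-m}$.
\item[(b)] Write an explicit key $\bk\in[0,1]^d$ and an explicit value $v$ with $|v|\le\delta/\tmax$, each with error at most $2^{-m}$.
\item[(c)] For an explicit $\bw\in[0,\beta_T]^d$, test a stack head or latch a prompt head, at a position $t$ known to the controller, with a query within $2^{-m}$ of $\bw/\beta_t$.
\end{enumerate}
\end{lemma}

\subsection{Storing bits by interpolation}

With bounded scores, a head cannot attend to one token among many. We therefore store information in the numerator of \eqref{eq:attn}, viewed as a function $F(\bw)\defeq\sum_jv_j\exp\inner{\bw}{\bk_j}$ of the scaled query. The values of $F$ on a grid serve as memory cells. Our next lemma, proved in App.~\ref{app:interp}, shows that a batch of writes can change one cell and leave all the others untouched.

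\begin{lemma}[Interpolation guarantee]\label{lem:interp}
Let $s\ge2$ and $1\le b\le s\le N$ be integers, and put $\mathcal I\defeq\{0,\dots,s-1\}^d$. There are explicit coefficients $\ell_{\alpha\mu}$ with $|\ell_{\alpha\mu}|\le\Lambda\defeq(21s/b)^{sd}$ such that
\[
\sum_{\mu\in\mathcal I}\ell_{\alpha\mu}\exp\inner{b\alpha'/s}{\mu/s}=\mathbf 1[\alpha=\alpha']\qquad\text{for all }\alpha,\alpha'\in\mathcal I .
\]
\end{lemma}

For $s=\Theta(\sigma)$ and $b=\Theta(\min(s,\beta_T))$ we have $\Lambda=2^{O(p)}$. We thus obtain $\Theta(\sigma^d)$ independent cells, each of which can hold $\Theta(p)$ bits.

\subsection{Recovering the prompt}

In prompt mode the input enters the cache before the controller starts, so its keys cannot be dialled. We use the positional encoding as it stands. Let $\chi_j\in\{\pm1\}$ encode the input bit at position $j\in\{2,\dots,n+1\}$. For each $\nu\in\{0,1,2,3\}^{d-1}$ put $\vartheta_{jr}\defeq2\pi\theta_rj+\nu_r\pi/2$. In prompt head $\nu$, position $j$ has key $\bk_j$ and value $\omega_j\chi_j$, where
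\begin{equation}\label{eq:prompt}
\bk_j\defeq\Big(\cos\vartheta_{j1},\dots,\cos\vartheta_{j,d-1},\frac1j\Big),\qquad
\omega_j\defeq\relu\Big(\min\{1,\sin\vartheta_{j1},\dots,\sin\vartheta_{j,d-1}\}-\frac12\Big).
\end{equation}
All other tokens have key and value zero. Write $F_\nu(\bw)\defeq\sum_j\omega_j\chi_j\exp\inner{\bw}{\bk_j}$.

\begin{lemma}[Prompt recovery guarantee]\label{lem:prompt}
For $d\ge1$ there are a constant $C$ and an integer $D=\Theta(n^{1/(d+1)})$ with the following property. Given all values $F_\nu(\alpha/D)$ with $\alpha\in\{0,\dots,D\}^d$, each to within $(n+1)^{-CD}$, one can recover the prompt in time $\mathrm{poly}(n)$ and space $O(D^{d+1}\log(n+1))$.
\end{lemma}

The lemma recovers $n$ bits from only $O(n^{d/(d+1)})$ linear measurements, so solving a linear system would not suffice. The proof in App.~\ref{app:prompt} decodes from left to right. Once the earlier tokens are subtracted, the next key is extreme in its last coordinate. A polynomial of degree $D$ resolves distances $D^{-2}$ in that coordinate and $D^{-1}$ in the others, which isolates one token among $D^{d+1}$. For $d=1$ this is the peak polynomial idea of \citet{krasikov} and \citet{bek}.

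\subsection{Summary of the construction}

\name{} keeps two stacks, one per stack head. Each has $s^d$ cells of $h$ digits, and the controller remembers the two heights. Cells are filled in lexicographic order. Within a cell, digits $\xi_i\in\{\pm1\}$ are filled from the least significant upwards, so the top digit determines the sign of the cell. Keeping a stack in the digits of a real number goes back to \citet{siegelmann}. With $\eta\defeq\delta/(\tmax\Lambda2^h)$, the three basic routines are as follows.
\begin{description}
\item[\textsc{Push}$(\xi)$ into digit $i\in\{0,\dots,h-1\}$ of cell $\alpha$.] For each $\mu\in\mathcal I$, write the key $\mu/s$ with the value $\xi\,\eta\,2^i\ell_{\alpha\mu}$.
\item[\textsc{Pop} from digit $i$ of cell $\alpha$.] Test the head with $\bw=b\alpha/s$ to obtain $\xi$. For each $\mu\in\mathcal I$, write the key $\mu/s$ with the value $-\xi\,\eta\,2^i\ell_{\alpha\mu}$. Return $\xi$.
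\item[\textsc{Measure}$(\nu,\bw)$.] Latch prompt head $\nu$ at $\bw$. For $i=1,\dots,m$, test $Y$ to obtain $\xi_i$ and then add $-\xi_i\delta2^{-i}$ to $Y$. The signs $\xi_i$ are the digits of the latched output.
\end{description}
Two stacks form a Turing machine tape. In prompt mode, the simulated machine begins by measuring the prompt heads and decoding its input with Lem.~\ref{lem:prompt}.

\section{Expressivity Guarantees}

Lems.~\ref{lem:compress}--\ref{lem:prompt} together yield our main result, whose proof is in App.~\ref{app:main}.

\begin{theorem}[Exact power of fixed softmax transformers]\label{thm:main}
Fix $\lambda\in\{0,1\}$, a head dimension $d\ge0$, and an admissible pair $(T,p)$. Let $S=S_d(T,p)$ be as in \eqref{eq:S}. Then
\begin{equation}\label{eq:online}
\CoT_d(T,p)\ \subseteq\ \CoT_d^{\on}(T,p)\ =\ \TISP^{\on}(T,S).
\end{equation}
If moreover $d\ge1$ and $p=\Omega(n^{1/(d+1)}\log n)$, then
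\begin{equation}\label{eq:offline}
\CoT_d(T,p)=\TISP(T,S).
\end{equation}
Both equalities remain true when only plain four-layer transformers are allowed.
\end{theorem}

For example, take a polynomial chain of thought and precision $p=n^\rho$ with rational $\rho>1/(d+1)$. Fixed transformers of head dimension $d\ge1$ then decide exactly the languages with simultaneous polynomial time and $O(n^{\rho(d+1)}/\log^dn)$ space. Depth beyond four layers and the choice of nonlinearity do not affect the class. Tab.~\ref{tab:compare} compares Thm.~\ref{thm:main} with earlier simulations.

\begin{table}[ht]
\centering
\caption{\textbf{Simulations of $T$ Turing machine steps with discrete chain of thought.} The last column records whether matching upper and lower bounds on workspace are given for each head dimension.}\label{tab:compare}
\smallskip
\small
\begin{tabular}{lcccc}
\toprule
Simulation & Attention & Model size & Tokens & Exact space\\
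\midrule
\citet{merrill} & hard & fixed & $O(T)$ & no\\
\citet{li} & softmax & grows with $T$ & $O(T\log T)$ & no\\
\citet{brosamle} & softmax & grows with $T$ & $O(T)$ & no\\
\citet{jiang} & length-scaled softmax & fixed & $\exp(O(T))$ & no\\
\name & either softmax & fixed & $T^{O(1)}$ & yes\\
\bottomrule
\end{tabular}
\end{table}

The most widely studied regime has polynomial length and logarithmic precision. There the theorem identifies transformers with streaming algorithms.

\begin{corollary}[Logarithmic precision is polylogarithmic space]\label{cor:log}
Let $T=n+2$ and $p=\lceil\log_2T\rceil$. Then $\CoT_d^{\on}(T,p)$ is the class of languages decidable in one pass, polynomial time, and space
\[
O\Big(\frac{(\log n)^{d+1}}{(\log\log n)^d}\Big)\quad\text{if }\lambda=0,\qquad\qquad O\big((\log n)^{d+1}\big)\quad\text{if }\lambda=1.
\]
These classes increase strictly with $d$. Their union is one-pass polynomial time with polylogarithmic space.
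\end{corollary}

\begin{proof}
Only strictness needs an argument. Choose a logspace-computable $l=\Theta(S_d)$ with $2l\le n$, and let $L_d$ contain the strings whose first $2l$ bits form a palindrome. One pass and space $O(S_d)$ suffice for $L_d$. Any one-pass algorithm must reach different states on the $2^l$ prefixes of length $l$, and so needs $\Omega(S_d)$ bits. Finally, $S_{d-1}=o(S_d)$.
\end{proof}

The same language determines how far the cache of a fixed model can be compressed.

\begin{corollary}[Optimal cache size]\label{cor:cache}
Let $\lambda=0$, $d\ge1$, and $\gamma>0$. For every transformer of head dimension $d$, the logits on all contexts of length at most $n$ can be computed to within $n^{-\gamma}$ in one pass with $O((\log n)^{d+1}/(\log\log n)^d)$ bits. For some plain four-layer transformer of head dimension $d$, every deterministic one-pass algorithm needs this many bits, up to a constant factor.
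\end{corollary}

\begin{proof}
The upper bound is Lem.~\ref{lem:compress}. For the lower bound, run the transformer that decides $L_d$ on inputs of length $\lfloor n^c\rfloor$. If $c>0$ is small, its $2n^{-\gamma}$-greedy runs are correct and have length at most $n$. Greedy decoding from the approximate logits therefore decides $L_d$ in one pass, with $O(1)$ additional bits. The counting argument of Cor.~\ref{cor:log} now applies.
\end{proof}

We next show that the condition on $p$ in \eqref{eq:offline} is necessary up to a fractional power of $\log n$.

\begin{corollary}[Precision threshold for prompts]\label{cor:threshold}
Let $d\ge1$, and consider recognising palindromes in prompt mode with head dimension $d$.
\begin{enumerate}
\item[(a)] Precision $O(n^{1/(d+1)}\log n)$ and polynomially many tokens suffice.
\item[(b)] Precision $o\big(n^{1/(d+1)}(\log n)^{d/(d+1)}\big)$ and polynomially many tokens do not suffice. For $\lambda=0$, no number of tokens suffices at this precision.
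\item[(c)] When $p=\lceil\log_2T\rceil$, a transcript length of $T=\exp(n^{1/(d+1)+o(1)})$ is necessary and sufficient.
\end{enumerate}
In particular, $\CoT_d(T,p)\subsetneq\CoT_{d+1}(T,p)$ for admissible pairs with polynomial $T$ and $p=\Theta(n^{1/(d+2)}\log n)$.
\end{corollary}

\begin{proof}
The positive statements follow from \eqref{eq:offline}. For (b), increasing $p$ only removes runs, so we may assume $p\ge n^{1/(2d+2)}$. After the first half of an even-length prompt, the algorithm of Lem.~\ref{lem:compress} then holds $O(p^{d+1}/\log^dn)=o(n)$ bits. Two different halves $y,y'$ lead to the same state. Append the reversal of $y$ to each, and decode greedily from the approximate logits. This gives two valid runs with the same generated tokens, although only one of the prompts is a palindrome. For $\lambda=0$ the algorithm remains accurate at every later position, so the length of the runs is irrelevant. The same argument and the bound $S_d=O(p^{d+1})$ give $\log T=\Omega(n^{1/(d+1)})$ in (c). The last statement combines (a) in dimension $d+1$ with (b) in dimension $d$.
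\end{proof}

\subsection{Additional related work}

\citet{chenstream} and \citet{liberty} prove nearly tight memory and coreset bounds for a single head with freely chosen inputs. Their lower bounds concern dimensions that grow with the other parameters, and they do not address what a model can write or read by itself. \citet{amsel} separate high and low head dimensions for a single attention layer, and \citet{chenpengwu} prove lower bounds for multi-layer decoders that answer without a long chain of thought. The separations above hold between consecutive dimensions, at every fixed depth, and in the presence of chain of thought.

On the side of simulation, the closest work is that of \citet{jiang}. We borrow their representation of counter transitions by tokens. Their counters hold the entire tape, which causes the exponential slowdown, and they read general prompts through a purpose-built relative positional encoding. Our counters hold only $O(\log T)$ bits. \citet{yin} characterise $\mathsf P$ with softmax transformers whose thoughts are continuous vectors. Here every thought is a token from a fixed finite vocabulary.

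\section{Conclusions}

We introduced \name{} and used it to show that a fixed softmax transformer is equivalent to a Turing machine whose workspace is the size of its optimally compressed cache. Precision sets the base of this size and head dimension sets the exponent.

Several limitations remain. The results are asymptotic: at the head dimensions and context lengths in use today, the bound of Lem.~\ref{lem:compress} exceeds the size of the uncompressed cache. The slowdown of our simulation is a large polynomial, the construction needs exact weights, and we make no claim that training would find them. Our model excludes unbounded score biases, sliding-window masks, normalisation with a zero stabiliser, and computations that depend on one particular rounding rule. Finally, a factor $(\log n)^{1/(d+1)}$ separates the two sides of Cor.~\ref{cor:threshold}, and below the threshold we prove only an inclusion for prompt mode. An exact description there would require knowing which streaming summaries a model can form without intermediate reasoning.

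\begin{thebibliography}{99}\small
\bibitem[Alman and Song(2023)]{alman} J.~Alman and Z.~Song. Fast attention requires bounded entries. \emph{NeurIPS}, 2023.
\bibitem[Amsel et~al.(2024)]{amsel} N.~Amsel, G.~Yehudai, and J.~Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
\bibitem[Bhattamishra et~al.(2020)]{bhattamishra} S.~Bhattamishra, K.~Ahuja, and N.~Goyal. On the ability and limitations of transformers to recognize formal languages. \emph{EMNLP}, 2020.
\bibitem[Borwein et~al.(1999)]{bek} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc.\ London Math.\ Soc.}, 79, 1999.
\bibitem[Br\"osamle and Eckstein(2026)]{brosamle} M.~Br\"osamle and S.~Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. \emph{ICML}, 2026. arXiv:2605.18079.
\bibitem[Chen et~al.(2026)]{chenstream} J.~Y. Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova, and B.~Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
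\bibitem[Chen et~al.(2024)]{chenpengwu} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer transformer. arXiv:2412.02975, 2024.
\bibitem[Chiu et~al.(2001)]{chiu} A.~Chiu, G.~Davida, and B.~Litow. Division in logspace-uniform $\mathsf{NC}^1$. \emph{RAIRO Theor.\ Inform.\ Appl.}, 35, 2001.
\bibitem[Fischer et~al.(1968)]{fischer} P.~C. Fischer, A.~R. Meyer, and A.~L. Rosenberg. Counter machines and counter languages. \emph{Math.\ Systems Theory}, 2, 1968.
\bibitem[Greengard and Strain(1991)]{greengard} L.~Greengard and J.~Strain. The fast Gauss transform. \emph{SIAM J.\ Sci.\ Stat.\ Comput.}, 12, 1991.
\bibitem[Hesse et~al.(2002)]{hesse} W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J.\ Comput.\ System Sci.}, 65, 2002.
\bibitem[Jiang et~al.(2025)]{jiang} H.~Jiang, M.~Hahn, G.~Zetzsche, and A.~W. Lin. Softmax transformers are Turing-complete. arXiv:2511.20038, 2025.
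\bibitem[Katharopoulos et~al.(2020)]{katharopoulos} A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. \emph{ICML}, 2020.
\bibitem[Krasikov and Roditty(1997)]{krasikov} I.~Krasikov and Y.~Roditty. On a reconstruction problem for sequences. \emph{J.\ Combin.\ Theory Ser.\ A}, 77, 1997.
\bibitem[Li et~al.(2024)]{li} Z.~Li, H.~Liu, D.~Zhou, and T.~Ma. Chain of thought empowers transformers to solve inherently serial problems. \emph{ICLR}, 2024.
\bibitem[Liberty et~al.(2026)]{liberty} E.~Liberty, A.~Andoni, and E.~Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
\bibitem[Merrill and Sabharwal(2024)]{merrill} W.~Merrill and A.~Sabharwal. The expressive power of transformers with chain of thought. \emph{ICLR}, 2024.
\bibitem[P\'erez et~al.(2021)]{perez} J.~P\'erez, P.~Barcel\'o, and J.~Marinkovic. Attention is Turing-complete. \emph{JMLR}, 22, 2021.
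\bibitem[Perron(1921)]{perron} O.~Perron. \"Uber diophantische Approximationen. \emph{Math.\ Ann.}, 83, 1921.
\bibitem[Schr\"oder and Mackey(2026)]{wildcat} T.~Schr\"oder and L.~Mackey. \textsc{WildCat}: Near-linear attention in theory and practice. \emph{ICML}, 2026. arXiv:2602.10056.
\bibitem[Siegelmann and Sontag(1995)]{siegelmann} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{J.\ Comput.\ System Sci.}, 50, 1995.
\bibitem[Vaswani et~al.(2017)]{vaswani} A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, \L.~Kaiser, and I.~Polosukhin. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem[Veli\v{c}kovi\'c et~al.(2025)]{velickovic} P.~Veli\v{c}kovi\'c, C.~Perivolaropoulos, F.~Barbero, and R.~Pascanu. Softmax is not enough (for sharp size generalisation). \emph{ICML}, 2025.
\bibitem[Yin and Gao(2026)]{yin} P.~Yin and X.-S. Gao. Turing equivalence and characterizing P with chain of continuous thought softmax transformers. arXiv:2612.05083, 2026.
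\end{thebibliography}

\appendix
\numberwithin{lemma}{section}

\section{Proof of Lem.~\ref{lem:compress}: Compression guarantee}\label{app:compress}

Each attention output is a convex combination of values. Induction over the layers therefore gives a constant $B\ge2$ such that all coordinates of all exact activations lie in $[-(B-1),B-1]$, at every position of every sequence. We will keep every error below $1$, so computed activations are bounded by $B$. Put $\beta\defeq\beta_T\le2p$ and $R\defeq\max(d,1)B^2\beta$. For a large constant $K$, take $m\defeq Kp$ and an integer $s\ge K\sigma$ with $s=O(\sigma)$.

\paragraph{The algorithm.}
We process the tokens in order and, for each token, the layers in order. Position-wise maps are evaluated to $m$ bits. Let $\hat\bq_j,\hat\bk_j,\hat\bv_j$ be the computed inputs of a head. For each $\mu\in\mathbb N_0^d$ with $|\mu|<s$ we store
\[
\mathbf M_\mu\defeq\sum_{j\le t}\mathrm{round}\big(\hat\bk_j^{\,\mu}\,(\hat\bv_j,1)\big),
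\]
where each coordinate of each summand is replaced by a multiple of $2^{-m}$ within distance $2^{-m}$. We estimate the numerator and denominator of \eqref{eq:attn} by evaluating $\sum_{|\mu|<s}(\beta_t\hat\bq_t)^\mu\mathbf M_\mu/\mu!$ to $m$ bits, and we output their ratio.

\paragraph{Error in one head.}
All scores lie in $[-R,R]$, so the Taylor remainder of each exponential is at most $e^RR^s/s!\le e^R(eR/s)^s$. Since $\sum_\mu|(\beta_t\hat\bq_t)^\mu|/\mu!\le e^R$, rounding contributes at most $e^R2^{-m}$ per token. The true denominator is at least $te^{-R}$. Hence the ratio differs from exact attention on the computed inputs by at most
\[
\zeta=O\Big(e^{2R}\big((eR/s)^s+2^{-m}\big)\Big),
\]
provided this quantity is small. Let $y\defeq p/\beta\ge1/2$. Then $\sigma/\beta=y/\log(2+y)\ge c\sqrt{2+y}$ for an absolute constant $c>0$. For large $K$ this gives $s/(eR)\ge\sqrt{2+y}$, and so
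\[
(eR/s)^s\le\exp\big(-\tfrac12K\sigma\log(2+y)\big)=e^{-Kp/2}.
\]
As $R=O(p)$, we may take $\zeta=2^{-Kp/3}$ for large $K$.

\paragraph{Error across layers.}
Changing every score by at most $\Delta$ changes a softmax vector by at most $2\Delta$ in $\ell_1$. On bounded inputs, attention is therefore $O(\beta)$-Lipschitz with respect to the largest error over all positions. If $E_l$ is the largest error after layer $l$, then $E_0\le\zeta$ and $E_l\le O(\beta)(E_{l-1}+\zeta)$. With a constant number of layers, every error is at most $O(\beta)^{O(1)}\zeta\le2^{-p}$ once $K$ is large. By induction over positions and layers, this also justifies the assumption that all errors are below $1$.

\paragraph{Resources.}
There are $O(s^d)=O(\sigma^d)$ moments. Each has magnitude at most $2tB^{s+1}$, and $s=O(p)$, so each takes $O(p+\log t)$ bits. The sums can be evaluated term by term in fixed-point arithmetic with $O(p+\log t)$ further bits. For $\lambda=0$ none of the error estimates depends on $T$ or $t$, which proves the last claim. \qed

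\section{Proof of Lem.~\ref{lem:schedule}: Scheduling guarantee}\label{app:schedule}

We first define counter programs, then implement them in a transformer, and finally write a program that keeps the schedule.

\paragraph{Counter programs.}
A counter program has finitely many states, transitions, and integer counters. It can also read $n$ and the number $t$ of tokens so far. A transition has a source state, a target state, and a fixed vector of counter increments. It also has a \emph{guard}, which is a conjunction of affine inequalities with integer coefficients in the counters, $n$, and $t$. A transition may be labelled with an action or a verdict. The integers $c_0,\dots,c_d$ are among the counters, and action transitions leave them unchanged.

In every reachable configuration of our program exactly one transition is enabled, with one exception. Directly after a test two transitions are enabled, tagged $+$ and $-$, and the one taken is the answer. In online mode, an appended input bit increments one of two dedicated counters, which the program then inspects and resets.

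The vocabulary consists of the start token, the two prompt symbols, two symbols for appended input bits, and one token per transition. Each counter is an integer linear function of the token counts. So are $n$, $t$, and the constant $1$, which is the count of the start token. The indicator of being in a given state equals its initial value plus the number of entering transitions minus the number of leaving transitions. Thus a transition is enabled exactly when finitely many inequalities $g\ge0$ hold, each $g$ being an integer linear function of the token counts.

\paragraph{The network.}
The embedding holds the one-hot code of the token and the positional encoding. All results below are written to fresh coordinates of the residual stream. A quantity $y$ with $|y|\le B$ can be multiplied by a flag $f\in\{0,1\}$ through
\[
fy=\relu\big(y-B(1-f)\big)-\relu\big(-y-B(1-f)\big).
\]
Layer by layer, every quantity that we gate in this way is bounded by a constant.
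\begin{enumerate}
\item A head with zero queries and keys averages the one-hot codes. This gives $g/t$ for each linear function $g$ of the counts, including $1/t$ and $c_r/t$. The ReLU network computes the current token's increments to $X_0,\dots,X_d$.
\item A uniform head averages these increments, giving $X_r/t$. The ReLU network computes the dial \eqref{eq:dial} and the gated keys and values of the stack heads and prompt heads. This is possible for \eqref{eq:prompt} because $\cos\vartheta_{jr}$ and $\sin\vartheta_{jr}$ are, up to sign, coordinates of the positional encoding.
\item The stack heads and prompt heads are evaluated at the query $\bz$. The ReLU network computes the current token's increment to $Y$.
\item A uniform head gives $Y/t$. The ReLU network assigns to each transition the logit $-\sum_g\relu(-g/t)$, where the sum runs over its inequalities. If the transition has the tag $\pm$ and follows a test of $y$, the network also subtracts $\relu(\mp y)$. Tokens that are not transitions receive the logit $-1$.
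\end{enumerate}
The largest logit is $0$. A transition that is not enabled has logit at most $-1/t$, so an $\eps$-greedy run never takes it while $t\le\tmax$. The wrong answer to a test has logit $-|y|$, so it can be taken only if $|y|\le\eps$.

\paragraph{Simulating the controller.}
A binary stack can be kept in a counter as a number with a leading $1$. Pushing and popping are doubling and halving, and with one auxiliary counter they take time linear in the stored number \citep{fischer}. In this way the program first computes $T$ and $p$ from $n$, in $T^{O(1)}$ transitions. It then computes $N=T^a$ by repeated multiplication. For large $a$ this takes $O(N)$ transitions in total, with a constant independent of $a$.

Next, divide the controller's tape into $O(1)$ blocks of $\lfloor\log_2N\rfloor$ bits. Store each block as two stacks, holding the parts to the left and to the right of the tape head, and let the finite state record the active block. All stored numbers are below $2N$. One controller step therefore costs $O(N)$ transitions, however large the constant in the controller's space bound. An integer $c$ on the tape can be loaded into a counter by repeatedly decrementing its absolute value, in $O((|c|+1)N\log N)$ transitions. These constants do not depend on $a$, and $N\ge2^a$, so we may assume that $N$ is large.

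\paragraph{Keeping the schedule.}
The program loads $G/4$ into a counter $H$ and sets $\tau=0$ on the tape and $A=0$ in another counter. At this point $t=O(GN\log N)$. An \emph{advance} increments $\tau$ and then moves $H$ to an auxiliary counter and back, one unit per transition, adding $2$ to $A$ with each unit moved. It takes $G/2+O(N\log N)$ transitions and ends with $A=\tau G$.

The program first repeats advances until $A-t\ge G/4$. Each raises $A-t$ by at least $G/4$, so this happens at some $\tau_0=O(N\log N)\le N^2/2$.

Whenever an advance ends with $A-t\ge G/4$, the program runs one round of the controller. If there is a verdict, it emits it. Otherwise it clears and loads the counters for $u,c_0,\dots,c_d$. All this takes $O(UN\log N)\le G/8$ transitions. The program then loops until $t=A+u-1$ and emits the action token, which lands at position $\tau G+u$. It records the answer, if any, and performs the next advance. After that advance,
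\[
A-t\ge G-U-G/2-O(N\log N)\ge G/4,
\]
so the argument repeats. Every round $\tau\le N^2$ ends by position $\tmax$. \qed

\section{Proof of Lem.~\ref{lem:dial}: Dialling guarantee}\label{app:dial}

\paragraph{Explicit quantities.}
We use the following published fact. Iterated sums, iterated products, and quotients with remainder of binary integers are computable in logarithmic space \citep{chiu,hesse}. Logspace algorithms are closed under composition. Truncated power series therefore give polynomially many bits of $\pi$, of $\exp$ and $\cos$ on bounded arguments, and, after scaling by a power of two, of $\log t$. Hence $\theta_r$, $\beta_t$, and, after reduction modulo $1$, $\varphi_r(t)$ are explicit. So are the arithmetic combinations of these quantities and of the targets that appear below.

Only finitely many logspace algorithms occur, and for large $N$ their inputs have length $O(N)$. The controller can run each of them in space $O(\log N)$ and time $N^{\kappa_1}$, where $\kappa_1$ is independent of $\kappa$.

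We also need a quantitative form of Kronecker's theorem.

\begin{lemma}[Waiting time]\label{lem:wait}
Let $d\ge1$, $\bz\in[-1,1]^d$, and $0<\Delta<1$. Among any $O(\Delta^{-9d})$ consecutive integers there is a $t$ with $|\varphi_r(t)-z_r|\le\Delta$ for all $r\in[d]$.
\end{lemma}

\begin{proof}
We may assume that $\Delta$ is small. The numbers $1,\theta_1,\dots,\theta_d$ are distinct members of the power basis of $\mathbb Q(2^{1/(2d)})$. Let $\mathbf h\in\mathbb Z^d$ be nonzero with entries bounded by $M$. Then $\inner{\mathbf h}{\theta}$ minus its nearest integer is a nonzero algebraic integer whose conjugates are $O(M)$. Its norm is at least $1$ in absolute value, so $\|\inner{\mathbf h}{\theta}\|=\Omega(M^{1-2d})$.

Write $z_r=\cos2\pi y_r$ and consider $f(\mathbf x)\defeq\prod_r\cos^{2M}\pi(x_r-y_r)$. Its frequencies are bounded by $M$, its Fourier coefficients have absolute sum $1$, and its mean is at least $(2M+1)^{-d}$. Summing geometric series, the average of $f(t\theta)$ over $W$ consecutive integers differs from the mean by $O(M^{2d-1}/W)$. For a suitable $W=O(M^{3d})$, some $t$ therefore satisfies $f(t\theta)\ge\frac12(2M+1)^{-d}$.

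If $\|t\theta_r-y_r\|>\Delta/(2\pi)$ for some $r$, then $f(t\theta)\le\exp(-M\Delta^2/4)$. For $M=\lceil\Delta^{-3}\rceil$ and small $\Delta$ this is a contradiction.
\end{proof}

Let $W=O(N^{36d})$ be the waiting time for $\Delta=\delta/4$. Choose $\kappa\ge4$ so large that $W/G\le\delta/2$ and that $O(W)$ evaluations of explicit quantities fit into $U$ steps. In one round the controller can then find, for any $\tau\le N^2$ and any explicit target in $[-1,1]^d$, an offset $u\le W$ at which $(\varphi_r(\tau G+u))_r$ is within $\delta/2$ of the target.

\paragraph{Adding a small number.}
Let $|y|\le\delta$. Let $\pi_1,\dots,\pi_m\le m^2$ be the first $m$ primes and $P\ge2^m$ their product. Since $GP\le2^{N-1}$ for large $N$, a logspace algorithm computes an integer $Q$ with $|Q-GPy|\le1$. Let $a_i\in\{0,\dots,\pi_i-1\}$ solve $a_iP/\pi_i\equiv Q\pmod{\pi_i}$. By the Chinese remainder theorem,
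\[
\frac QP=a_0+\sum_{i=1}^m\frac{a_i}{\pi_i}\qquad\text{for an integer $a_0$ with } |a_0|\le G\delta+m+1 .
\]
The controller recomputes each $a_i$ when it is needed.

All of the following $\mathsf{add}$ commands use the offset $u=0$. In the current round $\tau$, take $c_0=a_0\tau$, which adds $a_0/G$. This is allowed because $|a_0\tau|\le U/8+(m+1)N^2\le U$. Then, for each $i$, idle until the round number $\tau$ is divisible by $\pi_i$ and take $c_0=a_i\tau/\pi_i\le N^2$. This adds exactly $a_i/(\pi_iG)$. The total added is $Q/(PG)$, which is within $2^{-m}$ of $y$. The procedure takes at most $m^3+1$ rounds and works for every register. This proves (a).

\paragraph{Adding a bounded number.}
To add an explicit $y\in[-1,1]$ to $X_r$ with $r\ge1$, first kick $X_r$ at a position $t$ with $|\varphi_1(t)-y|\le\delta$. Then add the small explicit number $y-\varphi_1(t)$. We pad additions of both kinds to exactly $J\defeq m^3+2$ rounds.

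\paragraph{Setting the dial.}
Suppose that an operation of type (b) or (c) starts in round $\tau$. Its action will take place in round $\tau^*\defeq\tau+(d+1)J$. The controller finds $u\le W$ such that, at $t\defeq\tau^*G+u$, the vector $(\varphi_r(t))_r$ is within $\delta/2$ of $\bk$ in case (b), and of $\bw/\beta_{\tau^*G}\in[0,1]^d$ in case (c).

Put $\bz^*\defeq\bk$ in case (b). In case (c) put $\bz^*\defeq\bw/\beta_t$ and $v\defeq0$. Since $0\le\beta_t-\beta_{\tau^*G}\le W/G\le\delta/2$, in both cases
\[
y_r\defeq t\,\big(z_r^*-\varphi_r(t)\big)\qquad\text{satisfies}\qquad|y_r|\le\delta\tmax=U/4 .
\]
The controller chooses integers $c_r$ with $|y_r-c_r|\le1$. It adds $y_r-c_r$ to $X_r$ for each $r\in[d]$, and it adds $tv\in[-\delta,\delta]$ to $X_0$. In round $\tau^*$ it issues the action with offset $u$ and integers $c_r$. Afterwards it adds the negatives of the same quantities to the registers.

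If all additions were exact, the registers $X_r$ would vanish between operations, and the action would see $\bz=\bz^*$ and $X_0/t=v$. At most $N^2$ additions ever occur, so each register is within $N^22^{-m}$ of its ideal value. The registers are divided by $t\ge G\ge N^2$, which leaves an error of at most $2^{-m}$. \qed

\section{Proof of Lem.~\ref{lem:interp}: Interpolation guarantee}\label{app:interp}

For $d=0$ there is a single coefficient, equal to $1$. Otherwise put $y_i\defeq\exp(ib/s^2)\in[1,e]$ for $0\le i<s$, and let
\[
L_i(y)\defeq\prod_{j\ne i}\frac{y-y_j}{y_i-y_j}.
\]
Define $\ell_{\alpha\mu}$ as the product over $r\in[d]$ of the coefficient of $y^{\mu_r}$ in $L_{\alpha_r}$. Since $\exp\inner{b\alpha'/s}{\mu/s}=\prod_ry_{\alpha'_r}^{\mu_r}$, the sum in the lemma equals $\prod_rL_{\alpha_r}(y_{\alpha'_r})=\mathbf 1[\alpha=\alpha']$.

The coefficients of the numerator of $L_i$ have absolute sum at most $(1+e)^{s-1}$. For the denominator we use $|y_i-y_j|\ge|i-j|b/s^2$ and $(s-1)!\ge(s/e)^{s-1}$ to obtain
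\[
\prod_{j\ne i}|y_i-y_j|\ge i!\,(s-1-i)!\Big(\frac b{s^2}\Big)^{s-1}\ge\frac{(s-1)!}{2^{s-1}}\Big(\frac b{s^2}\Big)^{s-1}\ge\Big(\frac b{2es}\Big)^{s-1}.
\]
As $2e(1+e)<21$, the bound $|\ell_{\alpha\mu}|\le\Lambda$ follows.

To compute the coefficients to within $2^{-N}$, it suffices to round the nodes to $N+O(s\log s)$ bits. After clearing denominators, the coefficients of $\prod_{j\neq i}(y+y_j)$ are nonnegative integers. They can be read off from the binary digits of the value of this product at a large power of two, and they give the numerator of $L_i$ up to known signs. Only iterated products and divisions are involved, so the coefficients are explicit by the facts recalled in App.~\ref{app:dial}. \qed

\section{Proof of Lem.~\ref{lem:prompt}: Prompt recovery guarantee}\label{app:prompt}

We first show that few positions can be close both in time and in phase. Define
\[
g(l)\defeq\frac ln+\max_{r<d}\|l\theta_r\|^2\qquad\text{for } l\in[n],
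\]
where the maximum is $0$ if $d=1$.

\begin{lemma}[Separation of positions]\label{lem:sep}
We have $\sum_{l=1}^ng(l)^{-(d+1)}=O(n^2)$.
\end{lemma}

\begin{proof}
It suffices to show that, for every $y>0$,
\begin{equation}\label{eq:count}
\#\{l\in[n]:g(l)\le y\}=O\big(ny^{(d+1)/2}\big).
\end{equation}
Indeed, the $k$-th smallest value of $g$ is then $\Omega((k/n)^{2/(d+1)})$, and the sum is $O(n^2\sum_kk^{-2})$.

For $d=1$ the bound \eqref{eq:count} is immediate. For $d\ge2$ we use the classical estimate of \citet{perron},
\begin{equation}\label{eq:perron}
\Delta\defeq\max_{r<d}\|l\theta_r\|\ge c\,l^{-1/(d-1)}\qquad\text{for all } l\ge1,
\end{equation}
whose proof we recall. Let $\varrho\defeq2^{1/d}$, and let $a_r$ be the integer nearest to $l\varrho^r$ for $0\le r<d$. The algebraic integer $\sum_ra_r\varrho^{d-1-r}$ is positive and of size $O(l)$. Its other conjugates arise by replacing $\varrho$ with $\zeta\varrho$, where $\zeta\ne1$ is a $d$-th root of unity. They equal $l\varrho^{d-1}\sum_r\zeta^{d-1-r}+O(\Delta)=O(\Delta)$. The norm is a nonzero integer, so $l\Delta^{d-1}=\Omega(1)$.

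Now suppose that the set in \eqref{eq:count} is nonempty, and adjoin $l=0$ to it. All its elements lie in $[0,yn]$. The corresponding points $(l\theta_r)_{r<d}$, reduced modulo $1$, lie in $[-\sqrt y,\sqrt y]^{d-1}$. By \eqref{eq:perron} they are pairwise at distance at least $\Delta_0\defeq c(yn)^{-1/(d-1)}$, and in particular $\Delta_0\le\sqrt y$. Comparing volumes, there are at most $(3\sqrt y/\Delta_0)^{d-1}=O(ny^{(d+1)/2})$ of them.
\end{proof}

\paragraph{Measurements as moments.}
Let $E\defeq\lceil C_0n^{1/(d+1)}\rceil$ for a large constant $C_0$, and let $D\defeq2(d+1)E$. Suppose that $\chi_i$ is known for all $i<j$. We show how to find $\chi_j$.

For some $\nu$ we have $\sin\vartheta_{jr}\ge1/\sqrt2$ for all $r<d$. Since $1/\sqrt2-1/2>1/5$, we can find a head $\nu$ in which $\omega_j\ge1/5$. In this head put $y_{ir}\defeq\exp(k_{ir}/D)$ and $\by_i\defeq(y_{ir})_{r\in[d]}$. Then $F_\nu(\alpha/D)=\sum_i\omega_i\chi_i\by_i^\alpha$. For any polynomial $P=\sum_\alpha P_\alpha\by^\alpha$ of degree at most $D$ in each variable, it follows that
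\begin{equation}\label{eq:peel}
\sum_\alpha P_\alpha F_\nu(\alpha/D)-\sum_{i<j}\omega_i\chi_iP(\by_i)=\omega_j\chi_jP(\by_j)+\sum_{i>j}\omega_i\chi_iP(\by_i).
\end{equation}

\paragraph{A peak polynomial.}
Define the quadratic
\[
\psi(\by)\defeq\frac1{30d}\Big(jD\,(y_{jd}-y_d)+D^2\sum_{r<d}(y_r-y_{jr})^2\Big),
\]
which vanishes at $\by_j$. Let $i>j$. By the mean value theorem, $jD(y_{jd}-y_{id})$ lies between $(i-j)/i$ and $e(i-j)/i$. Likewise, $D|y_{ir}-y_{jr}|$ is within a factor $e$ of $|k_{ir}-k_{jr}|\le2$. Since $4e^2<30$, we have $0<\psi(\by_i)\le1$.

If also $\omega_i>0$, then $\vartheta_{ir}$ and $\vartheta_{jr}$ both lie in $(\pi/6,5\pi/6)$ modulo $2\pi$. On this interval the cosine has slope at least $1/2$ in absolute value. Hence $|k_{ir}-k_{jr}|\ge\pi\|(i-j)\theta_r\|$ for $r<d$. Together with $i\le2n$ this gives
\begin{equation}\label{eq:psi}
\psi(\by_i)\ge\frac{g(i-j)}{60d}.
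\end{equation}

Let $\mathcal T_E$ be the Chebyshev polynomial of degree $E$, and put
\[
f(y)\defeq\frac{1-\mathcal T_E(1-2y)}{2E^2y},\qquad P\defeq f(\psi)^{d+1}.
\]
The function $f$ is a polynomial of degree $E-1$. It satisfies $f(0)=1$, because $\mathcal T_E'(1)=E^2$, and $0\le f(y)\le1/(E^2y)$ on $(0,1]$. Thus $P$ has degree at most $D$ and $P(\by_j)=1$. By \eqref{eq:psi} and Lem.~\ref{lem:sep},
\[
\sum_{i>j}\omega_i|P(\by_i)|\le\Big(\frac{60d}{E^2}\Big)^{d+1}\sum_{l=1}^ng(l)^{-(d+1)}=O\Big(\frac{n^2}{E^{2(d+1)}}\Big)\le\frac1{10}
\]
when $C_0$ is large. The left side of \eqref{eq:peel} therefore has sign $\chi_j$ and magnitude at least $1/10$.

\paragraph{Accuracy and resources.}
The coefficients of $\psi$ have absolute sum $(n+1)^{O(1)}$. Those of $f$ have absolute sum at most $\mathcal T_E(3)\le6^E$. The coefficients of $P$ consequently have absolute sum $(n+1)^{O(D)}$. For a large constant $C$, measurements of accuracy $(n+1)^{-CD}$ determine the left side of \eqref{eq:peel} to within $1/40$.

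We compute $P$ by Horner's rule in $\psi$. There are $O(D)$ steps, and each amplifies earlier errors by a factor $(n+1)^{O(1)}$. Fixed-point arithmetic with $O(D\log(n+1))$ bits therefore evaluates the left side of \eqref{eq:peel} with a further error of at most $1/40$. We store $O(D^d)$ such numbers and the $n=O(D^{d+1})$ decoded bits. The total time is polynomial in $n$. \qed

\section{Proof of Thm.~\ref{thm:main}: Exact power of fixed softmax transformers}\label{app:main}

\paragraph{From transformers to machines.}
Suppose that a transformer decides a language, in either mode, with an integer constant $C$. Apply Lem.~\ref{lem:compress} with horizon $T^C$ and precision $Cp+1$, and always generate a token with the largest approximate logit. The resulting run is $2^{-Cp}$-greedy, so its verdict is correct. The simulation reads the input once, takes time $T^{O(1)}$, and uses $O(S_d(T^C,Cp+1))=O(S)$ bits. Hence $\CoT_d(T,p)$ and $\CoT_d^{\on}(T,p)$ are both contained in $\TISP^{\on}(T,S)\subseteq\TISP(T,S)$.

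It remains to simulate a machine $\mathcal M$ with time $T^{O(1)}$ and space $O(S)$. In online mode $\mathcal M$ is a one-pass machine. In prompt mode it is an ordinary machine, and we assume $d\ge1$ and $p=\Omega(n^{1/(d+1)}\log n)$.

\paragraph{Parameters.}
Choose a logspace-computable integer $s\ge2$ with $s=\Theta(\sigma)$, and put
\[
b\defeq\min\big\{s,\ 1+\lambda\lfloor\tfrac12\log_2T\rfloor\big\}\le\beta_T .
\]
Then $s/b=O(2+p/\beta_T)$, so \eqref{eq:S} gives $\log\Lambda=O(p)$. Set
\[
\bar p\defeq p+\lceil\log_2N\rceil,\qquad m_0\defeq K_0\bar p,\qquad h\defeq K_1\bar p,\qquad m\defeq K_2\bar p,\qquad\eps\defeq2^{-m}.
\]
The constants are chosen in the order $\kappa,K_0,K_1,K_2,a$, each sufficiently large in terms of its predecessors. The first is supplied by Lem.~\ref{lem:dial}, applied to the keys, values, queries, and increments in \textsc{Push}, \textsc{Pop}, and \textsc{Measure}. These are explicit by Lem.~\ref{lem:interp}, through algorithms that take $s,b,h,m$ as inputs and so do not depend on the later constants. For large $a$, the integers $m^3$, $hs^d$, $s$, and $D$ are at most $N$. All loop indices and stack heights then fit in the controller. For large $K_2$ we have $\eps<1/\tmax$. Until the last paragraph, implicit constants do not depend on $a$.

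\paragraph{The stacks are correct.}
Suppose that all earlier pops returned the correct digit, and let the top of a stack be digit $i$ of cell $\alpha$. With exact keys, values, and queries, Lem.~\ref{lem:interp} shows that the numerator of the head at the next pop is
\[
F(b\alpha/s)=\eta\sum_{l=0}^i\xi_l2^l .
\]
Indeed, batches written for other cells vanish at this query, and each earlier pop has cancelled the corresponding push. This number has sign $\xi_i$ and magnitude at least $\eta$.

The actual keys, values, and queries have errors of at most $2^{-m}$. There are at most $N^2$ writes, and both $\beta_t$ and all scores are $O(\log N)$. The numerator is therefore perturbed by at most $N^{O(1)}2^{-m}$, and the denominator is at most $N^{O(1)}$. We have $\eta\ge2^{-O(\bar p)}$, with a constant that depends on $K_1$ but not on $K_2$. For large $K_2$ the perturbation is below $\eta/2$, so the output has sign $\xi_i$ and magnitude at least $\eta N^{-O(1)}>\eps$. By Lem.~\ref{lem:schedule} the pop is correct. By induction, every $\eps$-greedy run maintains two correct stacks of capacity $hs^d$.

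\paragraph{The measurements are correct.}
Consider \textsc{Measure}$(\nu,\bw)$ with $\bw=\alpha/D\in[0,1]^d$, and let $o$ be the latched output. Its numerator is $O(n)$ and its denominator is at least $t-n\ge G/2$, so $|o|\le\delta/2$. Assume that $|Y|\le2\tmax2^{-m}\le\delta/2$ before the latch, as is true initially. Then $|Y|\le\delta$ after the latch. We claim that, after step $i$,
\begin{equation}\label{eq:adc}
|Y|\le\delta2^{-i}+\tmax\eps+i2^{-m}.
\end{equation}
If the test in step $i$ returns the true sign, an exact addition replaces $|Y|$ by $\big||Y|-\delta2^{-i}\big|$, and \eqref{eq:adc} follows from the bound for $i-1$. If it returns the wrong sign, then $|Y|\le\tmax\eps$ before the addition, and \eqref{eq:adc} follows again. In both cases the addition itself contributes an error of at most $2^{-m}$.

At $i=m$ we recover $|Y|\le2\tmax2^{-m}$, as required for the next measurement. At $i=m_0\le m$ we obtain
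\[
\Big|o-\sum_{i\le m_0}\xi_i\delta2^{-i}\Big|\le N^{O(1)}2^{-m_0}.
\]
The controller passes these first $m_0$ digits, together with $N$ and the position $t$ of the latch, to the simulated machine. It discards the other digits. At the exact query, the denominator of the head is
\[
t-n+\sum_{j=2}^{n+1}\exp\inner{\bw}{\bk_j}.
\]
This does not depend on the input bits, so the machine can compute it. Multiplying, and allowing for the error in the query, it obtains $F_\nu(\bw)$ to within $N^{O(1)}2^{-m_0}$. Since $D\log(n+1)=O(p)$, a large $K_0$ gives the accuracy required by Lem.~\ref{lem:prompt}.

\paragraph{The simulation.}
In online mode, let $\mathcal M'$ be $\mathcal M$, with the length $n$ and the requested input bits supplied by the controller. In prompt mode, let $\mathcal M'$ make the $O(D^d)$ measurements, recover the input by Lem.~\ref{lem:prompt}, and then run $\mathcal M$. The assumption on $p$ gives $\sigma\ge p/\log(2+p)=\Omega(n^{1/(d+1)})$, and hence $D=O(s)$.

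In both modes $\mathcal M'$ uses space $O(\bar ps^d)$, with a constant independent of $K_1$ and $K_2$, and time $(T\bar p)^{O(1)}$. Two binary stacks simulate $\mathcal M'$ with a constant-factor overhead in space and a polynomial overhead in time. For large $K_1$ their heights stay below $hs^d$.

Each stack operation takes $O(s^dm^3)$ rounds, and each measurement takes $O(m^4)$ rounds apart from its stack operations. The total number of rounds is therefore $(T\bar p)^{O(1)}$. Since $\bar p\le T+a\log_2T+1$, this is less than $N^2/2$ when $a$ is large. The controller thus finishes by round $N^2$, so Lems.~\ref{lem:schedule} and~\ref{lem:dial} apply throughout the run.

Finally, with $a$ fixed we have $\tmax=T^{O(1)}$ and $m=O(p)$, because $p\ge\log_2T$. For a suitable constant $C$, every $2^{-Cp}$-greedy run of the plain four-layer transformer of Lem.~\ref{lem:schedule} gives the verdict of $\mathcal M$ by position $T^C$. This proves \eqref{eq:online} and \eqref{eq:offline}. \qed

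\end{document}
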